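# Output Feedback Stabilization of MIMO Invertible Nonlinear Systems with Bounded State-Dependent Multipliers at the Optimal Noise Exponent

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper considers strongly minimum-phase, input-affine systems in multivariable normal form. The zero dynamics may be nontrivial, and the multipliers are unknown bounded smooth functions of the whole state. Under a sign condition on the leading principal minors of the high-frequency gain matrix, a sliding-mode output feedback with a timed start-up stage achieves semiglobal stabilization. Without noise, it brings the outputs to zero in finite time despite bounded disturbances with $s\ge0$ bounded derivatives. Under small measurement noise of size $\varepsilon$, the state of the $k$-th integrator chain is ultimately $O(\varepsilon^{(s+1)/N_k})$, where $N_k$ is an explicit maximal product formed from the gaps between the chain lengths $r_i$. For every list of chain lengths, the class contains a plant on which no controller achieves a better order. The number $N_k$ can grow exponentially with $k$, whereas for output-dependent multipliers it is replaced by $r_k+s$. With unbounded multipliers, stabilization can be impossible even by state feedback.

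## I. Introduction

A basic principle of nonlinear control is that a minimum-phase system can be stabilized from its output with little knowledge of its model. For systems with a (vector) relative degree, this principle is well understood. Extended high-gain observers give robust semiglobal stabilizers [3], [4], and higher-order sliding modes give exact disturbance rejection [13]–[16]. The cost of measurement noise is also known. For a chain of $r$ integrators whose disturbance has $s$ bounded derivatives, noise of size $\varepsilon$ causes an error of order $\varepsilon^{(s+1)/(r+s)}$, which is the limit set by numerical differentiation [13], [17].

Much less is known for multi-input multi-output (MIMO) systems that are only invertible [5], [6]; see [12]. Their normal form consists of integrator chains of lengths $r_1\le\dots\le r_m$, coupled through functions called multipliers [2]. State feedback designs based on inversion are given in [10], [11]. Output feedback designs for this form restrict the multipliers. They are constant in [7]. In [8], [9] they have a triangular dependence on the state, and the zero dynamics must be trivial. Wang and Kellett [1] identified the combination of non-constant multipliers and nontrivial zero dynamics as open, and treated multipliers that are known functions of the output.

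Their design raises a second question. It uses one observer per chain, and the largest gain has the order of the smallest raised to the power $\prod_k(r_{k+1}-r_k+1)$. Is this product a feature of one design, or a limitation of output feedback itself?

This paper addresses both questions. For an integer $s\ge0$, set $r_0=0$ and

$$
N_0=2s+1,\qquad N_k=\max_{0\le i<k}\;N_i\,\frac{r_k-r_i+s}{2s+1}. \tag{1}
$$

For strongly minimum-phase normal forms that are affine in the control and the disturbance, and whose gain matrix satisfies a sign condition, we prove the following.

1. If the multipliers are bounded, a controller that does not know them achieves semiglobal stabilization. For every small noise level $\varepsilon$, the same controller keeps the $k$-th chain ultimately within $C\varepsilon^{(s+1)/N_k}$ (Theorem 1).
2. For every $s$ and every list of chain lengths, there is a plant in this class on which no controller improves this order (Theorem 2). For $s=0$ and $r_k=3k$, the best worst-case accuracy is thus $\varepsilon^{1/3^m}$, rather than $\varepsilon^{1/(3m)}$.
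3. If the bounded multipliers depend only on the output, the same controller attains $\varepsilon^{(s+1)/(r_k+s)}$. In this subclass the product still limits state estimation, but not control (Remark 4).
4. If the multipliers are unbounded, there may be no input at all that steers the state to zero (Proposition 3).

The single-chain controllers and differentiators used here are due to Levant [13]–[15], and their robustness follows from the homogeneity argument of [14], [16]. The ordering of the input amplitudes is Utkin's hierarchy of controls [18]. Our coordinates truncate the controllability matrix of Silverman and Meadows [19]. The lower bound uses the averaging effect by which two fast oscillations have a slow product [22]. What we add is the exact accounting of this effect from chain to chain, in both directions, and a start-up procedure that makes the design semiglobal.

**Notations:** $|\cdot|$ is the Euclidean norm, and $|\xi|_P=(\xi^\top P\xi)^{1/2}$. The pair $(A_d,B_d)$ describes a chain of $d$ integrators. For $\beta>0$ we write $\lceil e\rfloor^\beta=|e|^\beta\operatorname{sign}e$, and $\lceil e\rfloor^0=\operatorname{Sign}e$, where $\operatorname{Sign}0=[-1,1]$. Equations with set-valued terms are differential inclusions [20], and our claims concern all their solutions. The symbol $\lesssim$ means inequality up to a constant independent of time, of $\varepsilon$, and of the solution.

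## II. Preliminaries

Consider the multivariable normal form

$$
\begin{aligned}
\dot x_0&=f_0(x,u,w),\\
\dot\xi_{k,j}&=\xi_{k,j+1}+\sum_{i:\,r_i\le j}\delta^i_{k,j+1}(x)\,v_i,&&1\le j<r_k,\\
\dot\xi_{k,r_k}&=v_k,\qquad y_k=\xi_{k,1},&&1\le k\le m,\\
v&=a(x,w)+b(x)u .
\end{aligned}\tag{2}
$$

Here $1\le r_1\le\dots\le r_m$, $\xi_k=\operatorname{col}(\xi_{k,1},\dots,\xi_{k,r_k})$, $\xi=\operatorname{col}(\xi_1,\dots,\xi_m)$, $x=\operatorname{col}(x_0,\xi)$ and $u\in\mathbb R^m$. All maps are $C^\infty$, $f_0$ is affine in $(u,w)$, and $a$ is affine in $w$.

The disturbance $w$ belongs to the set $\mathcal W_s$ of signals whose weak derivatives satisfy $|w^{(j)}|\le1$ for $0\le j\le s$. The controller receives only

$$\bar y=y+\nu,\qquad |\nu(t)|\le\varepsilon,$$

where $\nu$ is measurable and $\varepsilon$ is unknown.

We write the $\xi$-equations as $\dot\xi=\mathbf A\xi+\mathbf B(x)v$, with $\mathbf A=\operatorname{blkdiag}(A_{r_k})$. Let $\mathbf e_{k,j}$ be the coordinate vectors, so that $\mathbf A\mathbf e_{k,j}=\mathbf e_{k,j-1}$ with $\mathbf e_{k,0}=0$. The $i$-th column $\mathbf B_i$ of $\mathbf B$ equals $\mathbf e_{i,r_i}$ plus multipliers in positions $(k,j)$ with $k>i$ and $j\ge r_i$.

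**Assumption 1.** There are a positive definite, radially unbounded $C^1$ function $V_0(x_0)$ and $\beta_1,\beta_2,\beta_3\in\mathcal K_\infty$ such that, for all $(x,u,w)$,

$$\dot V_0\le-\beta_1(|x_0|)+\beta_2(|\xi|)+\beta_3(|w|).$$

**Assumption 2.** The multipliers $\delta^i_{k,j}(x)$ are bounded.

As in [1], choose $K=\operatorname{blkdiag}(K_k)$ with each $A_{r_k}-B_{r_k}K_k$ Hurwitz. The matrix $\mathbf A-\mathbf B(x)K$ is bounded and block lower triangular, with constant Hurwitz diagonal blocks. Weighting the Lyapunov matrices of these blocks by rapidly decreasing factors gives a constant $P>0$ with

$$
P(\mathbf A-\mathbf B(x)K)+(\mathbf A-\mathbf B(x)K)^\top P\le-I\quad\text{for all }x. \tag{3}
$$

Fix a compact set $\mathcal C$ of initial states, and $c>0$ with $|\xi|_P\le c$ on $\mathcal C$. Take $c_0\ge\max_{\mathcal C}V_0$ so large that $\dot V_0<0$ whenever $V_0\ge c_0$, $|\xi|_P\le c+2$ and $|w|\le1$. Define

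$$\Omega=\{x:\ |\xi|_P\le c+2,\ V_0(x_0)\le c_0\}.$$

A trajectory starting in $\Omega$ stays there as long as $|\xi|_P\le c+2$.

**Assumption 3.** For a known nonsingular matrix $\widehat{\mathsf B}$, all leading principal minors of $b(x)\widehat{\mathsf B}^{-1}$ are positive on $\Omega$.

Taking $\widehat{\mathsf B}u$ as the input, we may suppose $\widehat{\mathsf B}=I$. Gaussian elimination gives a strictly lower triangular matrix $\Lambda=(\lambda_{ki})$, smooth near $\Omega$, such that

$$
(I-\Lambda(x))\,b(x)=(g_{kl}(x))\ \text{ is upper triangular}. \tag{4}
$$

On $\Omega$ we have bounds $g_{kk}\ge g_->0$, $|g_{kl}|\le g_+$ and $|\lambda_{ki}|\le\bar\lambda$.

**Remark 1.** The condition $|b\widehat{\mathsf B}^{-1}-I|<1$ of [1], [4] implies positivity of the leading principal minors. We do not need local exponential stability of the zero dynamics. Unlike [1], we take $f_0$ affine in $u$, as it is whenever (2) is derived from an input-affine system. □

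Put $\rho_k=r_k+s$. The following properties of (1) will be used repeatedly.

**Lemma 1.** For $1\le i\le k$ we have $1\le N_i/\rho_i\le N_k/\rho_k$. Moreover, for $0\le\varepsilon\le1$ and $1\le i<k$, the numbers $h_k=\varepsilon^{1/N_k}$ satisfy

$$
h_i\le h_k,\qquad \varepsilon\le h_i^{\rho_i}\le h_k^{\rho_k},\qquad h_i^{2s+1}\le h_k^{\rho_k-r_i}. \tag{5}
$$

*Proof.* The index $0$ in (1) gives $N_i\ge\rho_i$. If $l<i$ attains the maximum defining $N_i$, then

$$
\frac{N_i}{\rho_i}=\frac{N_l}{2s+1}\Big(1-\frac{r_l}{\rho_i}\Big)\le\frac{N_l}{2s+1}\Big(1-\frac{r_l}{\rho_k}\Big)\le\frac{N_k}{\rho_k}.
$$

This gives the first two parts of (5), and the third is immediate from (1). □

## III. Observer and Control Design

Let $\mathcal D_\rho^\ell$ denote Levant's differentiator with gain $\ell\ge1$ and input $\sigma$:

$$
\dot\eta_j=\eta_{j+1}-\gamma_j\ell^j\lceil\eta_1-\sigma\rfloor^{(\rho-j)/\rho},\quad1\le j\le\rho,\qquad\eta_{\rho+1}=0 .
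$$

Call an inclusion *finite-time stable* if its origin is stable and the solutions starting in any given compact set are uniformly bounded and vanish from a common time on. We use two published facts.

**(F1)** [13], [14]. For each $\rho\ge1$ there are $\gamma_1,\dots,\gamma_\rho>0$ for which the following inclusion is finite-time stable:

$$\dot e_j=e_{j+1}-\gamma_j\lceil e_1\rfloor^{(\rho-j)/\rho},\quad 1\le j\le\rho,\qquad e_{\rho+1}\in[-1,1].$$

We use these $\gamma_j$ throughout. If $|\sigma^{(\rho)}|\le\ell^\rho$, the errors $e_j=(\eta_j-\sigma^{(j-1)})/\ell^{j-1}$ obey this inclusion in the time $\ell t$.

**(F2)** [14], [15]. For each $\rho\ge1$, $d>0$ and $0<g_-\le g_+$, there is a bounded continuous function $\phi$ on $\mathbb R^\rho\setminus\{0\}$ with $\phi(h^\rho z_1,h^{\rho-1}z_2,\dots,hz_\rho)=\phi(z)$ for $h>0$, for which the following inclusion is finite-time stable:

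$$\dot z_j=z_{j+1}\ \ (j<\rho),\qquad\dot z_\rho\in[-d,d]+[g_-,g_+]\,\phi(z).$$

Here $\phi(0)=[-\sup|\phi|,\sup|\phi|]$.

The controller has two stages, separated by a fixed time $t^*$.

*Regulation stage ($t\ge t^*$).* For $1\le k\le m$, apply the time-invariant law

$$
u_k^{(s)}=\phi_k(\eta_k),\qquad\eta_k=\text{state of }\mathcal D^{\ell_0}_{\rho_k}\text{ with input }\bar y_k,\qquad\eta_k(t^*)=0. \tag{6}
$$

To choose $\phi_k$ and $\ell_0$, differentiate $v$ to get

$$
v^{(j)}=a^{[j]}\big(x,u,\dots,u^{(j-1)},w,\dots,w^{(j)}\big)+b(x)u^{(j)},\quad0\le j\le s, \tag{7}
$$

with smooth $a^{[j]}$. Let $\bar\xi=\operatorname{col}(\xi,v,\dots,v^{(s-1)})$, which is just $\xi$ if $s=0$. When $x\in\Omega$ and $|\bar\xi|\le1$, solving (7) successively bounds $u,\dots,u^{(s-1)}$ independently of the controller. Hence $|(I-\Lambda)a^{[s]}|\le\bar d$ in this region, for some constant $\bar d$.

For $k=m,\dots,1$, take $\phi_k$ from (F2), with $\rho=\rho_k$ and with $d$ equal to

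$$d_k=\bar d+1+g_+\sum_{l>k}\sup|\phi_l| .$$

Then take $\ell_0\ge\max_k(d_k+g_+\sup|\phi_k|)$.

*Start-up stage ($0\le t<t^*$).* Let $t_n=n\tau$ and $t^*=t_{n^*+2}$, where $\tau>0$ and $n^*$ is a positive multiple of $m$. Let $\hat\xi_k$ be the state of $\mathcal D^\ell_{r_k}$ with input $\bar y_k$, and apply

$$
u_k=-U_k\operatorname{Sign}(\hat\xi_{k,r_k}-\zeta_k). \tag{8}
$$

The reference $\zeta_k$ is piecewise constant. At each $t_n$ with $1\le n\le n^*$ and $n\equiv k\pmod m$, it is reset to

$$
\zeta_k=\hat\xi_{k,r_k}-m\tau K_k\hat\xi_k . \tag{9}
$$

If $s\ge1$, we also run $\mathcal D^\ell_{s+1}$ with input $\int_0^tu_k$. Its last $s$ components at time $t^*$ are the initial values of $u_k,\dots,u_k^{(s-1)}$ in (6). All start-up variables are zero at $t=0$. The parameters $U_k,\tau,n^*,\ell$ will be chosen in this order.

**Remark 2.** In both stages $u_k$ is computed from $\bar y_k$ alone, and none of $f_0,a,b,\delta^i_{k,j}$ is evaluated. The start-up stage imitates the ideal feedback $v=-K\xi$ by small steps. Between steps it enforces $v=0$. The multipliers then drop out of (2), and $\xi$ can be read from the derivatives of $y$. □

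## IV. Stability Analysis

### A. Change of Coordinates

Consider a solution of the regulation stage on an interval where $x\in\Omega$ and $|\bar\xi|\le1$. There $u$ and $w$ have $s$ bounded derivatives, so $x(t)$, $\mathbf B(x(t))$ and $\Lambda(x(t))$ have $s+1$.

Define a matrix $S(t)$ by its columns

$$
S_{i,q}=\sum_{l=0}^{\min(n,s)}(-1)^l\binom nl\mathbf A^{n-l}\mathbf B_i^{(l)},\qquad n=r_i-q,\quad1\le q\le r_i, \tag{10}
$$

where $\mathbf B_i^{(l)}$ is the $l$-th time derivative along the solution.

**Lemma 2.** The matrices $S$, $S^{-1}$ and $\dot S$ are uniformly bounded. The variable $\chi=S^{-1}\xi$ satisfies

$$
\dot\chi=\mathbf A\chi+\sum_i\mathbf e_{i,r_i}v_i+R(t)\chi,\qquad y_k=\chi_{k,1}+\sum_{i<k}c_{ki}(t)\chi_{i,1}, \tag{11}
$$

with uniformly bounded $R$ and $c_{ki}$. The entry of $R$ in row $(k,j)$ and column $(i,q)$ vanishes unless $k>i$ and

$$
q=1\quad\text{or}\quad q\le\min(j,r_i)-s. \tag{12}
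$$

*Proof.* Let $\mathcal N$ be the set of matrices whose entry in row $(k,j)$ and column $(i,q)$ vanishes unless $k>i$ and $j\ge q$. It is a nilpotent algebra, and $S-I\in\mathcal N$ by (10). Hence $S^{-1}$ is a fixed polynomial in $S$, and $S^{-1}-I\in\mathcal N$. This gives the bounds and the formula for $y_k$.

We have $S_{i,r_i}=\mathbf B_i$. Put $Q_{i,q}=\mathbf AS_{i,q}-\dot S_{i,q}-S_{i,q-1}$, with $S_{i,0}=0$. Then (11) holds with $R=S^{-1}Q$.

The column $Q_{i,1}$ is supported in the blocks $k>i$. For $q\ge2$ and $n=r_i-q$, Pascal's rule gives $Q_{i,q}=0$ if $n<s$, and

$$Q_{i,q}=(-1)^{s+1}\binom ns\mathbf A^{n-s}\mathbf B_i^{(s+1)}\quad\text{if }n\ge s.$$

In the second case $q\le r_i-s$, and the column is supported in rows with $k>i$ and $j\ge r_i-(n-s)=q+s$. Left multiplication by $S^{-1}\in I+\mathcal N$ preserves these support conditions. □

Extend each chain by $\chi_{k,r_k+j}=v_k^{(j-1)}$ for $1\le j\le s+1$. Then

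$$
\dot\chi_{k,j}=\chi_{k,j+1}+\pi_{k,j}\quad(1\le j\le\rho_k),\qquad\bar y_k=\chi_{k,1}+\pi_{k,0}.
$$

Here $\pi_{k,0}=\nu_k+\sum_{i<k}c_{ki}\chi_{i,1}$, $\pi_{k,j}=(R\chi)_{k,j}$ for $1\le j\le r_k$, and $\pi_{k,j}=0$ for $j>r_k$.

A second change of coordinates deals with the gain matrix. In (13) and (15), $q$ stands for $j-r_k+r_i$, so that $\rho_i-q=\rho_k-j$. Let

$$
z_{k,j}=\chi_{k,j}-\sum_{i<k,\ q\ge1}\lambda_{ki}\chi_{i,q},\qquad1\le j\le\rho_k+1. \tag{13}
$$

Direct differentiation gives

$$
\dot z_{k,j}=z_{k,j+1}+p_{k,j}\quad(1\le j\le\rho_k),\qquad\bar y_k=z_{k,1}+p_{k,0}, \tag{14}
$$

where, for $0\le j\le\rho_k$,

$$
p_{k,j}=\pi_{k,j}-\sum_{i<k,\ q\ge1}\big(\lambda_{ki}\pi_{i,q}+\dot\lambda_{ki}\chi_{i,q}\big)+\sum_{i<k,\ q=0}\lambda_{ki}\chi_{i,1}. \tag{15}
$$

Since $z_{k,\rho_k+1}=((I-\Lambda)v^{(s)})_k$, equations (4), (6) and (7) yield

$$
\dot z_{k,\rho_k}\in[-d_k,d_k]+[g_-,g_+]\,\phi_k(\eta_k)\quad\text{whenever }|p_{k,\rho_k}|\le1. \tag{16}
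$$

Write $z_k=\operatorname{col}(z_{k,1},\dots,z_{k,\rho_k})$. The linear map $\bar\xi\mapsto(z_1,\dots,z_m)$ and its inverse are uniformly bounded and block lower triangular with respect to the chains.

### B. Stability Analysis of the Regulation Stage

For $X_k=(z_k,\eta_k)$, define

$$\|X_k\|=\max_{1\le j\le\rho_k}\max\{|z_{k,j}|,|\eta_{k,j}|\}^{1/(\rho_k+1-j)}.$$

The next lemma is a form of the robustness property in [14], [16]. It is proved in the Appendix.

**Lemma 3.** There is $M\ge1$ with the following property. Suppose that (6), (14) and the inclusion in (16) hold on an interval beginning at $t'$, and that for some $h\ge0$ we have $|p_{k,j}|\le h^{\rho_k-j}$ there for $0\le j<\rho_k$. Then on this interval

$$\|X_k(t)\|\le M\max\{\|X_k(t')\|,h\},$$

and $\|X_k(t)\|\le Mh$ once $t\ge t'+M\|X_k(t')\|$.

**Proposition 1.** There are $\Delta,\varepsilon_1,T_1,C>0$ and $\alpha\in\mathcal K$ with the following property. If $x(t^*)\in\Omega$, $|\bar\xi(t^*)|\le\Delta$ and $\varepsilon\le\varepsilon_1$, then every solution of (2), (6) is defined and bounded on $[t^*,\infty)$, and:

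(a) $|\bar\xi(t)|+|\eta(t)|\le\alpha(|\bar\xi(t^*)|+\varepsilon)$ for $t\ge t^*$;

(b) $|\xi_k(t)|\le C\varepsilon^{(s+1)/N_k}$ for $t\ge t^*+T_1$;

(c) if the multipliers depend only on $y$, then $\limsup_{t\to\infty}|\xi_k(t)|\le C\varepsilon^{(s+1)/\rho_k}$.

*Proof. Part (a).* By Lemma 2 and (15),

$$|p_{k,j}|\lesssim\varepsilon+\sum_{i<k}|z_i|,\qquad|p_{k,\rho_k}|\lesssim|\bar\xi| .$$

Choose $\Delta_1\in(0,1]$ so that $|\bar\xi|\le\Delta_1$ implies $|\xi|_P\le c+1$ and $|p_{k,\rho_k}|\le1$ for all $k$. While $|\bar\xi|\le\Delta_1$, the state stays in $\Omega$, and Lemma 3 applies successively to $k=1,\dots,m$. This gives (a) on that interval. For small $\Delta$ and $\varepsilon_1$, the bound keeps $|\bar\xi|\le\Delta_1/2$ and $\|X_k\|\le1$. The interval is therefore $[t^*,\infty)$, and all signals are bounded.

*An induction used in (b) and (c).* Let $0\le h_1\le\dots\le h_m\le1$, and consider the bounds

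$$
|\chi_{i,q}|\lesssim h_i^{\rho_i+1-q},\qquad1\le q\le\rho_i, \tag{17}
$$

$$
|\pi_{k,j}|\lesssim h_k^{\rho_k-j},\qquad0\le j<\rho_k. \tag{18}
$$

Suppose that from some time on, for every $k$, (17) for all $i<k$ implies (18). We claim that (17) then holds for every $i$ after a further time $mM$.

Indeed, assume (17) for $i<k$. Then (18) holds for the chains $1,\dots,k$. Since $\rho_i-q=\rho_k-j$ in (15) and $h_i\le h_k$, we obtain $|p_{k,j}|\lesssim h_k^{\rho_k-j}$ for $0\le j<\rho_k$. Lemma 3, with $h$ a fixed multiple of $h_k$, gives $\|X_k\|\lesssim h_k$ after time $M$. By (13), (17) then holds for $i=k$, which proves the claim.

The vector $\xi_k$ involves only those $\chi_{i,q}$ with $i\le k$ and $q\le r_i$. Hence (17) and (11) imply

$$
|\xi_k|\lesssim h_k^{s+1},\qquad|y|\lesssim\max_ih_i^{\rho_i}. \tag{19}
$$

*Part (b).* Take $h_k=\varepsilon^{1/N_k}$ and assume (17) for $i<k$. By (5), the noise and all $\chi_{i,1}$ with $i<k$ are $\lesssim h_k^{\rho_k}\le h_k^{\rho_k-j}$.

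By (12), every other term of $\pi_{k,j}$ involves some $\chi_{i,q}$ with $i<k$ and $q\le\bar\jmath-s$, where $\bar\jmath=\min(j,r_i)$. For such a term, (5) gives

$$
|\chi_{i,q}|\lesssim h_i^{2s+1}\,h_i^{r_i-\bar\jmath}\le h_k^{\rho_k-r_i}\,h_k^{r_i-\bar\jmath}\le h_k^{\rho_k-j}.
$$

Thus (18) holds, and (19) proves (b) with $T_1=mM$.

*Part (c).* Repeat the construction of Section IV-A with the constant matrix $\mathbf B|_{y=0}$ in (10). Now $R$ has nonzero columns only for $q=1$, and (11) acquires the term $S^{-1}(\mathbf B-\mathbf B|_{y=0})v$. The $\chi_{i,1}$ are linear functions of $y$, and $v$ is bounded. Hence

$$|\pi_{k,j}|\lesssim|y|\qquad(j\ge1).$$

By (a), after decreasing $\Delta$ and $\varepsilon_1$, we have $|p_{k,\rho_k}|\le1$ and $\|X_k\|\le1$ in these coordinates too.

Let $Y=\limsup_{t\to\infty}|y(t)|$. By (b), $Y$ tends to zero uniformly with $\varepsilon$. Take any $E$ with $\varepsilon+Y^{1+1/\rho_m}<E\le1$, and put $h_k=E^{1/\rho_k}$. For large $t$,

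$$|y|\le E^{\rho_m/(\rho_m+1)}\le h_k^{\rho_k-1},$$

so (18) holds for $j\ge1$. For $j=0$, it follows from (17) for $i<k$, because every $h_i^{\rho_i}$ equals $E$.

Therefore (19) holds for large $t$. Letting $E$ decrease to its lower limit gives $Y\lesssim\varepsilon+Y^{1+1/\rho_m}$. For small $\varepsilon_1$ this forces $Y\lesssim\varepsilon$, and (c) follows from the first bound in (19). □

### C. Stability Analysis of the Start-Up Stage

During start-up, the signal $y_k$ need not have $r_k$ bounded derivatives. The following lemma, also proved in the Appendix, shows that a differentiator recovers quickly whenever its input becomes regular.

**Lemma 4.** For each $\rho$ and $Y\ge1$ there is $T_Y$ with the following property. Let $\ell\ge Y$, and let $\mathcal D_\rho^\ell$ start at zero, with $|\sigma|\le Y$ on $[0,t'']$. Then $\eta_j/\ell^{j-1}$ is bounded in terms of $\rho$ and $Y$ only. If in addition $|\sigma^{(j)}|\le Y$ on $[t',t'']$ for $1\le j\le\rho$, then $\eta_j=\sigma^{(j-1)}$ on $[t'+T_Y/\ell,\,t'']$.

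**Proposition 2.** Given $\Delta>0$, one can choose $U_k,\tau,n^*,\ell$ and $\varepsilon_2>0$ as follows. For $x(0)\in\mathcal C$, $w\in\mathcal W_s$ and $\varepsilon\le\varepsilon_2$, every solution stays in $\Omega$ on $[0,t^*]$ and enters the regulation stage with $|\bar\xi(t^*)|\le\Delta$. Moreover, $\max_{[0,t^*]}|\xi|+|\bar\xi(t^*)|$ tends to zero uniformly as $|\xi(0)|+\varepsilon\to0$.

*Proof.* In Steps 1–4 there is no noise. We argue up to the first time at which $|\xi|_P=c+2$; Step 3 shows that this time is not reached.

*Step 1: amplitudes.* Let $\bar a$ bound $|(I-\Lambda)a|$, and let $R_0$ bound every $m|K_k\xi_k|$, for $x\in\Omega$ and $|w|\le1$. Require

$$
g_-U_k\ge2\Big(\bar a+g_+\sum_{l>k}U_l\Big), \tag{20}
$$

so that $U_1\ge\dots\ge U_m$. Put $e_k=\xi_{k,r_k}-\zeta_k$. Between resets $\dot e_k=v_k$, and (4) gives

$$
|v_k|\le\bar\lambda\sum_{i<k}|v_i|+2g_+U_k. \tag{21}
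$$

If $v_1=\dots=v_{k-1}=0$ and $\hat\xi_k=\xi_k$, then by (8) and (20), $|e_k|$ decreases at rate at least $g_-U_k/2$ until it vanishes. It then stays at zero, so $v_k=0$.

Set $\vartheta=\tau/U_1$ and $\tau_0=0$, and define recursively

$$
E_k=R_0\tau+2\bar\lambda\sum_{i<k}E_i+2g_+U_k(\tau_{k-1}+\vartheta),\qquad\tau_k=\tau_{k-1}+\vartheta+\frac{2E_k}{g_-U_k}.
$$

Since $U_k\le U_{k-1}$ and $U_k\vartheta\le\tau$, induction gives $E_k+U_k\tau_k\le C_1\tau$. The constant $C_1$ depends only on $m,R_0,\bar\lambda,g_\pm$, and in particular not on the $U_k$. Fix $U_m>C_1+1$ and then $U_{m-1},\dots,U_1$, all satisfying (20). It follows that

$$
\tau_m+\vartheta<\tau. \tag{22}
$$

We shall take $\ell\ge Y$ so large that $T_Y/\ell\le\vartheta$ for all the output differentiators. Here $Y\ge1$ bounds $|\xi|$ and $|v|$ on $\Omega$ for these amplitudes.

*Step 2: settling between resets.* We prove by induction that, for $1\le n\le n^*+1$,

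$$
\hat\xi_k(t_n)=\xi_k(t_n)\ \text{ for }k\le\min(n,m),\qquad e_k(t_n^-)=0\ \text{ for }k\le\min(n-1,m). \tag{23}
$$

The first chain has no multipliers, so Lemma 4 gives the case $n=1$.

Assume (23) for some $n\le n^*$. After the reset (9), we have $|e_k(t_n)|\le R_0\tau$ for $k\le\min(n,m)$. For these $k$ we show, by induction on $k$, that

$$e_k=0\ \text{ and }\ \hat\xi_k=\xi_k\ \text{ on }[t_n+\tau_k,t_{n+1}),\qquad\int_{t_n}^{t_{n+1}}|v_k|\le2E_k .$$

Suppose this holds for all $i<k$. After $t_n+\tau_{k-1}$ we have $v_i=0$ for $i<k$, so chain $k$ is a pure integrator chain. By Lemma 4, $\hat\xi_k=\xi_k$ after a further time $\vartheta$. By (21), the sum of $|e_k(t_n)|$ and the integral of $|v_k|$ up to that moment is at most $E_k$. Afterwards $|e_k|$ decreases monotonically to zero within time $2E_k/(g_-U_k)$. This completes the induction on $k$.

By (22), all this happens before $t_{n+1}-\vartheta$. If $n<m$, the differentiator of chain $n+1$ therefore also converges by $t_{n+1}$. Hence (23) holds for $n+1$. There are no resets after $t_{n^*}$, so the same argument gives

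$$
v=0\quad\text{a.e. on }[t^*-\tau,t^*]. \tag{24}
$$

*Step 3: convergence of $\xi$.* Let $n\equiv1\pmod m$ with $m+1\le n\le n^*+1-m$. By (9) and (23),

$$\int_{t_n}^{t_{n+m}}v_k\,dt=-m\tau K_k\xi_k(t_{n+k-1}).$$

On $\Omega$, both $v$ and $\dot x$ are bounded independently of $\tau,n^*,\ell$. Therefore

$$\xi(t_{n+m})=\big[I+m\tau(\mathbf A-\mathbf B(x(t_n))K)\big]\xi(t_n)+O(\tau^2).$$

By (3), there are $c_1,C_2>0$ such that, for small $\tau$,

$$|\xi(t_{n+m})|_P\le(1-c_1\tau)|\xi(t_n)|_P+C_2\tau^2 .$$

Within each of these rounds, and on $[0,t_{m+1}]$ and $[t^*-\tau,t^*]$, the state moves by $O(\tau)$. Hence, for some $C_3$ independent of $\tau,n^*,\ell$,

$$|\xi(t)|_P\le c+C_3\tau,\qquad|\xi(t^*)|_P\le(1-c_1\tau)^{n^*/m-1}c+C_3\tau .$$

Choose $\tau$ small and then $n^*$ large, so that $|\xi|_P\le c+1$ throughout and $|\xi(t^*)|\le\Delta/2$.

*Step 4: initial values of the input.* Let $s\ge1$. By (24), $u=-b^{-1}(x)a(x,w)$ a.e. on $[t^*-\tau,t^*]$. On this interval $x$ solves a smooth equation driven by $w$, so $u$ has $s$ uniformly bounded derivatives. Also $|\int_0^tu_k|\le U_1t^*$. For large $\ell$, Lemma 4 shows that (6) is initialized with the exact values of $u,\dots,u^{(s-1)}$. By (7) and (24), $v^{(j)}(t^*)=0$ for $j<s$.

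Thus $|\bar\xi(t^*)|\le\Delta/2$ for every $s\ge0$. We now fix $\ell$.

*Step 5: noise.* Take any sequence of solutions with $\varepsilon\to0$, each stopped at $t^*$ or when $|\xi|_P=c+2$. By Lemma 4, the plant and differentiator states are uniformly bounded and uniformly Lipschitz. Along a subsequence:

- these states converge uniformly, and the stopping times and reset values converge;
- $u$, $w$ and the selections of $\operatorname{Sign}$ converge weak-$*$;
- the limit of $w$ lies in $\mathcal W_s$, and the convergence is in $C^{s-1}[0,t^*]$ if $s\ge1$.

The equations are affine in the weakly convergent signals, and $\operatorname{Sign}$ is upper semicontinuous with compact convex values. By the convergence theorem for differential inclusions [21, Sec. 1.4], the limit is a noise-free solution.

That solution satisfies $|\xi|_P\le c+1$, so the stopping times eventually equal $t^*$. By (7), $\bar\xi(t^*)$ converges as well, to a vector of norm at most $\Delta/2$. This proves the existence of $\varepsilon_2$.

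If also $\xi(0)\to0$, the limit solution has $\xi\equiv0$. Indeed, suppose $v_i\equiv0$ for $i<k$. The error of the $k$-th differentiator starts at zero and stays there by (F1). Then $e_k$ stays at zero, and every reset returns $\zeta_k=0$. Hence $v_k\equiv0$ and $\xi_k\equiv0$. Together with Step 4, this proves the last assertion. □

### D. Stability Analysis of the Closed-Loop System

**Theorem 1.** Consider the plant (2), an integer $s\ge0$ and a compact set $\mathcal C$. Let Assumptions 1–3 hold. The parameters of the controller of Section III, and constants $\varepsilon^*,T,C>0$, can be chosen so that the following holds. For all $x(0)\in\mathcal C$, $w\in\mathcal W_s$ and $0\le\varepsilon\le\varepsilon^*$, every closed-loop solution is defined and bounded on $[0,\infty)$. Moreover:

(i) For $t\ge T$ and $1\le k\le m$,
$$|\xi_k(t)|\le C\varepsilon^{(s+1)/N_k}.$$
In particular, $\xi(t)=0$ for $t\ge T$ in the absence of noise.

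(ii) $\sup_t|\xi(t)|\to0$ uniformly as $|\xi(0)|+\varepsilon\to0$. If $\varepsilon=0$ and $w=0$, then $x(t)\to0$ as $t\to\infty$, and $\sup_t|x(t)|\to0$ as $x(0)\to0$.

(iii) If the multipliers depend only on $y$, then
$$\limsup_{t\to\infty}|\xi_k(t)|\le C\varepsilon^{(s+1)/(r_k+s)}.$$

*Proof.* The regulation law does not depend on the start-up parameters. Take $\Delta$ from Proposition 1, apply Proposition 2 with this $\Delta$, and set $\varepsilon^*=\min(\varepsilon_1,\varepsilon_2)$ and $T=t^*+T_1$. This gives boundedness and all the assertions about $\xi$. Those about $x$ follow because Assumption 1 makes the $x_0$-subsystem input-to-state stable with respect to $(\xi,w)$. □

## V. Optimality of the Noise Exponent

Fix $s$ and $r_1\le\dots\le r_m$. Let $x_0=\theta$ have one component $\theta_{ki}$ for each pair with $r_i<r_k$. With $w=\operatorname{col}(w_0,w_1)$, consider the plant (2) given by

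$$
\dot\theta=-\theta+w_0,\qquad v=u+w_1,\qquad\delta^i_{k,r_i+1}=\operatorname{sat}(\theta_{ki}). \tag{25}
$$

All other multipliers are zero. The function $\operatorname{sat}$ is smooth and bounded, and equals the identity on $[-1,1]$. This plant satisfies Assumptions 1–3. We first construct a motion that is almost invisible at the output.

**Lemma 5.** There is $c_*>0$ such that, for each $k$ and all small $\varepsilon>0$, the plant (25) with $u=0$ has a trajectory $(\theta^*,\xi^*)$, driven by some $w^*\in\mathcal W_s$, with

$$|y^*(t)|\le\varepsilon\ \text{ for all }t,\qquad\limsup_{t\to\infty}|\xi_k^*(t)|\ge2c_*\varepsilon^{(s+1)/N_k}.$$

Moreover, $\sup_t|(\theta^*,\xi^*)|\to0$ as $\varepsilon\to0$.

*Proof.* Follow maximizing indices in (1) from $k$ down to $0$, and let $J$ be the set of positive indices visited. Put $\omega_l=\varepsilon^{-1/N_l}$ for $l\in J$. The least element $l_1$ of $J$ satisfies $\omega_{l_1}^{-\rho_{l_1}}=\varepsilon$. Consecutive elements $i<l$ satisfy

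$$
\omega_l^{\rho_l-r_i}=\omega_i^{2s+1}. \tag{26}
$$

For such a pair, $N_l\ge N_i$ forces $r_l>r_i$, and Lemma 1 then gives $N_l>N_i$. Thus $3\omega_l\le\omega_i$ for small $\varepsilon$.

Let $D=d/dt$. On finite sums of sinusoids of nonzero frequency, let $D^{-1}$ be the primitive of zero mean. Set to zero all variables having a chain index outside $J$. For $n\in J$, put $v_n=\omega_n^{-s}\cos\omega_nt$ and

$$
\xi_{n,j}=D^{j-1-r_n}v_n+\sum_{i\in J,\ i<n,\ r_i\ge j}D^{j-1-r_i}(\theta_{ni}v_i). \tag{27}
$$

These signals satisfy the $\xi$-equations with multipliers $\theta_{ni}$, and

$$y_n=D^{-r_n}v_n+\sum_{i\in J,\ i<n}D^{-r_i}(\theta_{ni}v_i).$$

We choose the $\theta_{ni}$, in decreasing order of $i$, so that each term cancels what the previous terms leave over.

Say that a signal is of *type $l$* if it is a sum of a bounded number of sinusoids with frequencies in $[\omega_l,3\omega_l]$ and amplitudes $O(\omega_l^{-\rho_l})$. Fix $n\in J$. The signal $\psi_n=D^{-r_n}v_n$ is of type $n$.

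Suppose that $\psi_l$ is of type $l$, and let $i$ be the predecessor of $l$ in $J$. By (26), the signal $F=D^{r_i}\psi_l$ has amplitudes $O(\omega_i^{-2s-1})$. Define

$$\theta_{ni}=-2\omega_i^sF\cos\omega_it .$$

Its amplitudes are $O(\omega_i^{-s-1})$ and its frequencies are at most $2\omega_i$. Its derivatives up to order $s+1$ are therefore $O(1)$.

Since $\theta_{ni}v_i=-F-F\cos2\omega_it$, we obtain

$$\psi_i:=\psi_l+D^{-r_i}(\theta_{ni}v_i)=-D^{-r_i}(F\cos2\omega_it).$$

This signal has frequencies in $[\omega_i,3\omega_i]$ and amplitudes $O(\omega_i^{-r_i-2s-1})$, so it is of type $i$. The recursion ends with $y_n=\psi_{l_1}=O(\varepsilon)$.

Finally, for a constant $\kappa\in(0,1)$, multiply $v_n$ and $\xi_n$ by $\kappa^n$, and $\theta_{ni}$ by $\kappa^{n-i}$. This preserves (27). Put $w^*=\operatorname{col}(\dot\theta+\theta,v)$. For a small $\kappa$ independent of $\varepsilon$, we have $|\theta|\le1$, $|y|\le\varepsilon$ and $w^*\in\mathcal W_s$. Also

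$$\xi_{k,r_k}=\kappa^k\varepsilon^{(s+1)/N_k}\sin\omega_kt .$$

All components of $\theta$ and $\xi$ tend to zero uniformly with $\varepsilon$, because every $\omega_l$ tends to infinity. □

In the next theorem, a *controller* is any rule that assigns an input, or a set of allowed inputs, to each measured signal $\bar y$. We require only that closed-loop solutions exist on $[0,\infty)$. The rule may depend on the plant and on $\varepsilon$. No restriction is placed on its dimension, its regularity or the size of its inputs.

**Theorem 2.** Consider the plant (25) and a neighborhood $\mathcal C$ of the origin. There is $\varepsilon_0>0$ such that, for every $\varepsilon\in(0,\varepsilon_0]$, every $k$ and every controller, some closed-loop solution with $x(0)\in\mathcal C$, $w\in\mathcal W_s$ and $|\nu|\le\varepsilon$ satisfies

$$\limsup_{t\to\infty}|\xi_k(t)|\ge c_*\varepsilon^{(s+1)/N_k}.$$

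For the plant with all multipliers zero, the same holds with $r_k+s$ in place of $N_k$. Thus the exponents in Theorem 1(i) and (iii) are optimal over their respective classes.

*Proof.* Take the trajectory of Lemma 5. Let $(\theta^*,\xi,u)$ be a noise-free closed-loop solution with initial state $(\theta^*(0),0)$ and disturbance $(w_0^*,0)$.

For the fixed signal $\theta^*$, the $\xi$-equations are linear in $(\xi,v)$. Hence $(\theta^*,\xi+\xi^*,u)$ solves the plant equations with disturbance $w^*$. With the noise $\nu=-y^*$, it produces the same measurement as the first solution, so it is also a closed-loop solution.

Both initial states lie in $\mathcal C$ for small $\varepsilon$. The two solutions differ by $\xi^*$, so one of them satisfies the stated bound. For zero multipliers, use the same argument with $J=\{k\}$ and $\omega_k=\varepsilon^{-1/\rho_k}$. □

**Remark 3.** Suppose a controller for (25) guarantees $\limsup|\xi_m|\le\mu+\Gamma\varepsilon$ for all $\varepsilon\le\varepsilon_0$, with $\mu>0$ small. Taking $\varepsilon=(2\mu/c_*)^{N_m/(s+1)}$ gives

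$$\Gamma\gtrsim\mu^{1-N_m/(s+1)}.$$

This bound on the noise gain does not depend on how the controller is realized. Low-power observers [1], [23] therefore cannot remove it. □

**Remark 4.** Regard each $\theta_{ki}$ in (25) as an additional output with its own input, that is, as a chain of length one. The new plant has output-dependent multipliers. With zero input, the trajectories $(\theta^*,0)$ and $(\theta^*,\xi^*)$ remain indistinguishable under noise of size $\varepsilon$. Every observer therefore has an error of at least $c_*\varepsilon^{(s+1)/N_k}$, in the limit superior, on one of them, with $N_k$ computed from the original chain lengths. Yet Theorem 1(iii) regulates $\xi_k$ to order $\varepsilon^{(s+1)/(r_k+s)}$.

For $s=1$, which corresponds to the perturbations of bounded derivative estimated in [1], formula (1) gives

$$N_m\ge(r_1+1)\prod_{k=1}^{m-1}\frac{r_{k+1}-r_k+1}{3}.$$

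The product in the observer gains of [1] thus reappears, with each factor divided by three, as a limit on observers that must work along all bounded trajectories. □

## VI. Illustrative Examples

### A. The Loss of Accuracy

Take $s=0$ and $(r_1,r_2)=(2,5)$. Near the origin, (25) reads

$$\ddot y_1=v_1,\qquad\ddot y_2=\xi_{2,3}+\theta v_1,\qquad\xi_{2,3}^{(3)}=v_2,\qquad\dot\theta=-\theta+w_0 .$$

Noise of size $\varepsilon$ hides an oscillation of $v_1$ at frequency $\varepsilon^{-1/2}$. The internal state can oscillate at this frequency with amplitude of order $\varepsilon^{1/2}$. The product $\theta v_1$ then hides a slow motion of $\xi_{2,3}$ of the same size. The remaining three integrators take a cube root of this error. The optimal accuracy is therefore $\varepsilon^{1/6}$, in agreement with $N_2=\max\{5,\,2\cdot3\}$. With a bounded output-dependent multiplier in place of $\theta$, Theorem 1 gives $\varepsilon^{1/5}$.

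The loss compounds for every $s$. If $r_k=(5s+3)k$, a jump of $n$ indices in (1) contributes a factor at most $3n\le3^n$, with equality for $n=1$. Hence $N_k=(2s+1)3^k$. On the other hand, for fixed chain lengths and $s\ge r_m-r_1-1$, every factor with $i\ge1$ is at most one, and $N_k=r_k+s$.

### B. Unbounded Multipliers

For output-dependent multipliers, boundedness is described in [1, Remark 2] as unnecessary for semiglobal results. For state-dependent multipliers it cannot simply be dropped. The obstruction is in the spirit of Sussmann's example for globally minimum-phase systems [24], although here the internal dynamics is input-to-state stable. Consider

$$
\begin{aligned}
&\dot x_0=-x_0+\xi_{2,3}^2,\qquad\dot\xi_{1,1}=\xi_{1,2},\qquad\dot\xi_{1,2}=u_1,\\
&\dot\xi_{2,1}=\xi_{2,2},\qquad\dot\xi_{2,2}=\xi_{2,3}-(1+\xi_{2,2}^2)\,e^{x_0+\xi_{1,1}}\,u_1,\qquad\dot\xi_{2,3}=u_2 .
\end{aligned}\tag{28}
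$$

This system has the form (2) with $b=I$. It satisfies Assumption 1 with $V_0=x_0^2/2$, and it satisfies Assumption 3.

**Proposition 3.** Start (28) with $\xi_{1,2}=10$ and all other states zero. For every locally integrable input, $\xi_{1,2}>2$ as long as the solution exists. In particular, no feedback stabilizes (28) semiglobally.

*Proof.* Consider an interval $[0,t]$ on which $\xi_{1,2}\ge1$. There $x_0\ge0$, and $\xi_{1,1}$ grows at least at unit rate. The function $E=e^{-x_0-\xi_{1,1}}\le1$ satisfies

$$\dot E=Ex_0-E(\xi_{2,3}^2+\xi_{1,2}).$$

Since $Ex_0\le e^{-\xi_{1,1}}$, we have $\int_0^tEx_0\le1$, and hence $\int_0^tE(\xi_{2,3}^2+\xi_{1,2})\le2$. It follows that $\int_0^t|\dot E|\le3$. Since $2|\xi_{2,3}|\le\xi_{2,3}^2+\xi_{1,2}$, we also have $\int_0^tE|\xi_{2,3}|\le1$.

The input cancels in the identity

$$\frac d{dt}\big(\xi_{1,2}+E\arctan\xi_{2,2}\big)=\frac{E\,\xi_{2,3}}{1+\xi_{2,2}^2}+\dot E\arctan\xi_{2,2}.$$

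Integration gives $\xi_{1,2}(t)\ge10-1-\tfrac{3\pi}2-\tfrac\pi2>2$. By continuity, $\xi_{1,2}$ never reaches $1$, so this bound holds on the whole interval of existence. □

## VII. Conclusions

Strongly minimum-phase systems of the form (2), with bounded state-dependent multipliers and a gain matrix satisfying Assumption 3, are semiglobally stabilizable by an output feedback that does not use the multipliers. Over this class, the best possible steady-state accuracy of the $k$-th chain is of order $\varepsilon^{(s+1)/N_k}$, with $N_k$ given by (1). One controller attains it for all chains and all small noise levels. For output-dependent multipliers, the optimal order is that of uncoupled chains.

The controller uses discontinuous elements and a timed start-up from a prescribed controller state, although for $s\ge1$ the plant input is Lipschitz after start-up. The results concern the exponent, and the constants have not been optimized.

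## Appendix

### A. Proof of Lemma 3

Drop the index $k$, and first let $p_0=\dots=p_{\rho-1}=0$. Since $|\dot z_\rho|\le\ell_0^\rho$, fact (F1) shows that $\eta-z$ vanishes in finite time, uniformly on compact sets. Until then $z$ stays bounded, and afterwards (F2) applies. So there are $M_0\ge1$ and $T_0>0$ such that every solution with $\|X(0)\|\le1$ satisfies $\|X\|\le M_0$ and $X(T_0)=0$.

The right-hand side of the inclusion is upper semicontinuous in $(X,p_0,\dots,p_{\rho-1})$, with compact convex values. On a finite interval, solutions with small perturbations are therefore uniformly close to unperturbed solutions [20, §8]. Hence there is $\kappa\in(0,1]$ such that $\|X(0)\|\le1$ and $|p_j|\le\kappa$ imply

$$\|X\|\le2M_0\ \text{ on }[0,T_0],\qquad\|X(T_0)\|\le\tfrac12 .$$

A solution on a shorter interval is covered by continuing it with $p=0$.

For $H>0$, the inclusion is invariant under

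$$(t,z_j,\eta_j,p_j)\mapsto(Ht,\,H^{\rho+1-j}z_j,\,H^{\rho+1-j}\eta_j,\,H^{\rho-j}p_j).$$

Let $h>0$ and $H\ge h/\kappa$, so that $|p_j|\le\kappa H^{\rho-j}$. If $\|X\|\le H$ at some time, then $\|X\|\le2M_0H$ during the next $HT_0$ time units, and $\|X\|\le H/2$ at their end.

Apply this successively with $H_n=\max\{2^{-n}\|X(t')\|,\,h/\kappa\}$, $n\ge0$. The steps with $H_n>h/\kappa$ last at most $2T_0\|X(t')\|$ in total. Both claims follow with $M=\max\{2M_0/\kappa,\,2T_0\}$, maximized over the chains. The case $h=0$ follows by letting $h\downarrow0$. □

### B. Proof of Lemma 4

In the time $\ell t$, the variables $\tilde\eta_j=\eta_j/\ell^{j-1}$ obey the equations of $\mathcal D^1_\rho$. With zero input, these are finite-time stable by (F1). The argument of Appendix A, applied to $\tilde\eta$ alone with $p_0=\sigma$ and $h=Y^{1/\rho}$, bounds $\tilde\eta$ in terms of $\rho$ and $Y$.

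At time $t'$, the errors $(\eta_j-\sigma^{(j-1)})/\ell^{j-1}$ therefore lie in a compact set independent of $\ell$. On $[t',t'']$ they obey the inclusion in (F1), because $|\sigma^{(\rho)}|\le Y\le\ell^\rho$. They vanish after a scaled time $T_Y$ that depends only on $\rho$ and $Y$. □
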